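# Jumps among Steady States under Linear Utility: The Possible Values of Topological Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the one-sector growth model with linear utility and a nonconvex technology, an optimal path may keep jumping among steady states. This paper asks how complicated the jumping can be, as measured by the topological entropy $h$ of the set of optimal paths. We fix any discount factor and let the technology range over the class of Kamihigashi and Roy (2006), in which growth is bounded. With reversible investment, the possible values of $e^h$ are exactly the squared spectral radii of finite connected graphs with at least one edge, together with their limits. Those below 4 are the numbers $4\cos^2(\pi/n)$, $n\ge3$, and a continuum begins at $2+\sqrt5$. When irreversible investment is allowed, the continuum begins at $\psi^4\approx3.0796$, where $\psi^3=\psi+1$. Below this threshold the possible values are countable; we find all their accumulation points and list all values below 3. No policy correspondence on a compact interval with Topkis's lattice property produces any further value. For a given technology, entropy is positive for at most countably many discount factors.

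**Keywords:** Nonconvex technology; linear utility; irreversible investment; optimal cycles; topological entropy; spectral radius.

## 1 Introduction

Optimal paths in one-sector growth models are usually simple. With strictly concave utility they are monotone, even if the technology is nonconvex or discontinuous (Dechert and Nishimura, 1983; Kamihigashi and Roy, 2007). With linear utility, the case studied for S-shaped technologies by Clark (1971) and Majumdar and Mitra (1983), monotonicity can fail. Kamihigashi and Roy (2006), henceforth KR, proved for a very general class of technologies that an optimal path that does not tend to zero eventually stays in the set of steady states. They also found that it need not stay at any one of them. If two steady states are feasible from each other, then every sequence of the two is optimal.¹

KR remarked that more elaborate transition patterns arise with more steady states, referring to the work of Kamihigashi (1999) on chaos in quasi-static systems. Which patterns are possible, and how much complexity can they generate? The standard measure of complexity is topological entropy $h$. Here $e^h$ is the factor by which the number of distinguishable optimal plans grows per period. For strictly concave models with one state variable, Montrucchio and Sorger (1996) bounded entropy by the discount rate. For the present model, the observation of KR gives $h\ge\ln2$ whenever it applies. To our knowledge, the set of possible values has not been studied.

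We show that this set is independent of the discount factor and has a rigid structure. With reversible investment, the only values of $e^h$ below 4 are

$$1,\quad 2,\quad 2.618\ldots,\quad 3,\quad 3.246\ldots,\quad\ldots,\quad 4\cos^2(\pi/n),\quad\ldots$$

Countably many values lie between 4 and $2+\sqrt5$, and every value from $2+\sqrt5$ on occurs.

Irreversibility restricts the planner's choices, but it enlarges the set of possible values. The continuum now begins exactly at $\psi^4\approx3.0796$, where $\psi$ is the real root of $\psi^3=\psi+1$. Below 3 the values are the numbers $1+2\cos(\pi/n)$, $n\ge2$, and three exceptional ones. Between 3 and $\psi^4$ they are countable, and we determine their accumulation points. In both cases, every possible value is attained with an infinitely differentiable production function, while the restrictions hold even for discontinuous technologies with infinitely many steady states.

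Positive entropy requires ties, and for a given technology it occurs for at most countably many discount factors. Our results describe what can happen at those discount factors. They also apply beyond growth theory, since the model turns out to produce every value of entropy that a supermodular dynamic program on a compact interval can produce.

The analysis reduces the problem to one about the spectral radii of certain "staircase" matrices. In the reversible case we show that the resulting set coincides with a set known from spectral graph theory, whose description is due to Smith (1970), Hoffman (1972), Cvetković et al. (1982), Brouwer and Neumaier (1989), and Shearer (1989).² The irreversible case needs new counterparts of the theorems of Smith, Hoffman, and Shearer. The matrix extensions of those theorems that we know of concern symmetric, skew-symmetric, or Hermitian matrices (see Wang et al., 2020; Yu and van Dam, 2024), and staircase matrices are in general none of these.

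Section 2 sets up the model and defines entropy. Section 3 carries out the reduction to matrices. Sections 4 and 5 treat reversible and irreversible investment. Section 6 considers variation in the discount factor and other monotone models.

¹ See KR, Propositions 3.2 and 4.2. We follow the numbering of their 2004 discussion paper.

² The sequence $4\cos^2(\pi/n)$ is also familiar from the index theorem of Jones (1983).

## 2 The Model

We work with the problem studied by KR:

$$\max_{\{x_t\}}\ \sum_{t=0}^\infty\delta^t[f(x_t)-x_{t+1}]\quad\text{s.t.}\quad\forall t\in\mathbb Z_+,\ x_{t+1}\in F(x_t)\equiv[r(x_t),f(x_t)],\quad x_0\text{ given}.\tag{2.1}$$

Here $x_t$ is capital, $f$ is the production function, and $r(x_t)$ is the level below which capital cannot be run down in one period. We call $(f,r)$ a *technology*. Investment is *reversible* if $r\equiv0$. We impose the assumptions of KR throughout.

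**Assumption 2.1.** $0<\delta<1$.

**Assumption 2.2.** The function $f:\mathbb R_+\to\mathbb R_+$ is upper semicontinuous and strictly increasing, with $f(0)=0$.

**Assumption 2.3.** The function $r:\mathbb R_+\to\mathbb R_+$ is lower semicontinuous and nondecreasing. For $x>0$, $\lim_{y\downarrow x}r(y)<x$ and $r(x)<f(x)$.

**Assumption 2.4.** There is $\bar x>0$ such that $f(x)<x$ for all $x\ge\bar x$.

Let $v$ be the value function and $K$ the optimal policy correspondence, which has nonempty values. We write $x\to y$ for $y\in K(x)$. A sequence $\{x_t\}$ is optimal iff $x_t\to x_{t+1}$ for all $t$. A *path of length $n$* is a sequence $x_0\to\cdots\to x_n$. It is a *cycle* if $n\ge1$ and $x_n=x_0$. The set of *steady states* is $S=\{x\mid x\to x\}$. The interval $[0,\bar x]$ contains $S$ and is mapped into itself by $K$.

Let $N(n,\epsilon)$ be the largest number of paths of length $n$ in $[0,\bar x]$ such that any two differ by more than $\epsilon$ at some date. The *topological entropy* is

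$$h=\lim_{\epsilon\downarrow0}\ \limsup_{n\uparrow\infty}\frac1n\ln N(n,\epsilon)\in[0,\infty].\tag{2.2}$$

This is Bowen's definition, as extended to correspondences by Kelly and Tennant (2015).

For given $\delta$, let $\mathcal E\subset[1,\infty]$ be the set of values taken by $e^h$ as $(f,r)$ ranges over all technologies. Let $\mathcal E_0\subset\mathcal E$ be the corresponding set under reversible investment.

## 3 Useful Properties

### 3.1 Gain Functions

Following KR, define

$$g(x)=f(x)-x,\qquad\gamma(x)=\delta f(x)-x,\qquad\lambda(x)=\delta v(x)-x.$$

The first lemma collects what we need from their paper (Lemmas 3.4 and 3.5 and Proposition 3.1).

**Lemma 3.1.** *(i) $K(x)=\operatorname{argmax}_{y\in F(x)}\lambda(y)$. (ii) Every maximizer of $\gamma$ on $\mathbb R_+$ is a steady state. (iii) $K$ has the lattice property: if $x\to y$ and $x'\to y'$, then*

$$\min\{x,x'\}\to\min\{y,y'\},\qquad\max\{x,x'\}\to\max\{y,y'\}.\tag{3.1}$$

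On $S$ we have $v=g/(1-\delta)$, and thus $\lambda=\gamma/(1-\delta)$. Hence by part (i),

$$\forall x,y\in S,\qquad x\to y\iff y\in F(x)\text{ and }\gamma(y)=\gamma(x).\tag{3.2}$$

**Lemma 3.2.** *A steady state $x>0$ lies in the interior of $F(x)$ and maximizes $\gamma$ on $F(x)$.*

*Proof.* We have $r(x)<x$ and $g(x)/(1-\delta)=v(x)\ge f(x)-r(x)>0$, so $x$ is interior. Every $y$ satisfies $v(y)\ge g(y)/(1-\delta)$, since either $g(y)<0$ or staying at $y$ is feasible. Hence for $y\in F(x)$,

$$\gamma(y)\le(1-\delta)\lambda(y)\le(1-\delta)\lambda(x)=\gamma(x).\qquad\square$$

### 3.2 Staircase Matrices

A square 0–1 matrix is a *staircase matrix* if the ones in row $i$ occupy exactly the columns $a_i,\dots,b_i$, where $a_i\le i\le b_i$ and both $a_i$ and $b_i$ are nondecreasing in $i$. It is *left-justified* if $a_i=1$ for all $i$. Deleting indices, or reversing their order, preserves the staircase property. A staircase matrix is irreducible iff its three central diagonals consist of ones.

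Let $\rho$ denote the spectral radius. Let $\mathcal R$ be the set of spectral radii of staircase matrices, and $\mathcal R_0$ that of left-justified ones. Both sets are countable.

We use the following facts about nonnegative matrices without comment. The spectral radius is that of some irreducible component. It does not rise when entries are lowered or indices are deleted. It strictly falls when an index is deleted from an irreducible matrix.

For a finite set $X=\{s_1<\cdots<s_n\}\subset S$, let $A_X$ be the 0–1 matrix whose $(i,j)$ entry is one iff $s_i\to s_j$.

**Lemma 3.3.** *(i) If $x\to z$ and $y\in S$ lies between $x$ and $z$, then $x\to y\to z$. (ii) Each $A_X$ is a staircase matrix. (iii) Every point of a cycle is a steady state.*

*Proof.* For (i), apply (3.1) to $x\to z$ and $y\to y$.

By (i), the ones in each row of $A_X$ form an interval containing the diagonal. If $b_i>i$, then (i) gives $s_{i+1}\to s_{b_i}$. Thus $b_i\le b_{i+1}$, and similarly $a_i\le a_{i+1}$. This proves (ii).

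For (iii), let $x_0\to\cdots\to x_n=x_0$. The $k$th smallest of $x_0,\dots,x_{n-1}$ is $\min_{|J|=k}\max_{t\in J}x_t$. By repeated use of (3.1), it leads in one step to the $k$th smallest of $x_1,\dots,x_n$, which is the same number. $\square$

### 3.3 Reduction to Finitely Many Steady States

The next result shows that transient behavior contributes nothing to entropy. Its proof uses only (3.1).

**Proposition 3.1.** $e^h=\sup\{\rho(A_X)\mid X\subset S\text{ finite and nonempty}\}$.

*Proof.* Let $\beta\ge1$ be the supremum. There are at least $\rho(A_X)^n$ paths of length $n$ in $X$, and for small $\epsilon$ any two of them differ by more than $\epsilon$. Hence $e^h\ge\beta$. For the converse, assume $\beta<\infty$.

Say that a step $x\to x'$ *crosses* $\xi$ if exactly one of $x,x'$ exceeds $\xi$. Define

$$X_\xi=\{s\in S\mid s\le\xi,\text{ and }s\to s'\to s\text{ for some }s'\in S\text{ with }s'>\xi\}.$$

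By Lemma 3.3(i), all transitions within $X_\xi$ are optimal. A $k\times k$ matrix of ones has spectral radius $k$, so $X_\xi$ has at most $\beta$ elements.

We claim that a path crossing $\xi$ four times visits $X_\xi$. Two successive crossings $x\to x'$ and $y\to y'$ have opposite directions, so $y\to x'$ by (3.1). Since the path leads from $x'$ to $y$, both points lie on a cycle and are steady states. Therefore, among four successive crossings, all endpoints of the second and third are steady states. Among these endpoints, let $s$ be the largest not exceeding $\xi$, and $s'$ the smallest exceeding $\xi$. Applying Lemma 3.3(i) twice to each of the two crossings gives $s\to s'\to s$. Thus $s\in X_\xi$, as claimed.

Now fix $\epsilon>0$. Choose points $\xi_1,\dots,\xi_q$ that cut $[0,\bar x]$ into cells of length at most $\epsilon$, each closed on the right. Let $X=\bigcup_iX_{\xi_i}$ and $m=|X|$. Then $N(n,\epsilon)$ is at most the number of sequences of cells followed by paths of length $n$.

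Given such a path, mark the stretch from its first visit to $X$ to its last visit to that same point. Repeat with the rest of the path. This marks at most $m$ stretches, each ending where it begins. The at most $m+1$ unmarked pieces avoid $X$, so each crosses each $\xi_i$ at most three times. Outside the marked stretches, the path therefore changes cells at most $(m+1)(3q+2)$ times.

It follows that there are only polynomially many choices, in $n$, for the initial cell, the dates and destinations of these changes, and the dates and starting points of the marked stretches. It remains to fill in the marked stretches. Any finite collection of cycles of length $k$ from a point $s$ lies in a finite set $Y\subset S$ by Lemma 3.3(iii). It thus has at most $(A_Y^k)_{ss}\le\beta^k$ members. Hence $N(n,\epsilon)$ is at most a polynomial in $n$ times $\beta^n$. $\square$

### 3.4 Constructing Technologies

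The staircase property is the only restriction on transitions among positive steady states.

**Proposition 3.2.** *Fix $\delta\in(0,1)$. (i) For any staircase matrix $A$, there is a technology whose set $X$ of positive steady states is finite and satisfies $A_X=A$. (ii) For any staircase matrices $A^1,A^2,\dots$, there is a technology with $e^h=\sup_k\rho(A^k)$. In both parts, $f$ can be taken infinitely differentiable and $r$ continuous, with $r\equiv0$ if the matrices are left-justified.*

*Proof.* Given an $n\times n$ staircase matrix, we first find $0<s_1<\cdots<s_n$ such that

$$\delta s_j<s_i\ \text{ if }j\le b_i,\qquad\delta s_j>s_i\ \text{ if }j>b_i.\tag{3.3}$$

This is the representation of Scott and Suppes (1958) in multiplicative form. Set $s_0=0$. Given $s_1,\dots,s_{k-1}$, let $l=\min\{i\mid b_i\ge k\}$. Choose $s_k>\max\{s_{k-1},s_{l-1}/\delta\}$, and if $l<k$ require also $s_k<s_l/\delta$. These requirements are compatible because $k-1\le b_l$.

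For (i), let $C=\{0,s_1,\dots,s_n\}$. For (ii), construct one such configuration for each $A^k$. Rescale them so that the largest point of each is less than $\delta$ times the smallest point of the preceding one. Let $C$ be their union together with 0.

Choose an infinitely differentiable $\phi:\mathbb R_+\to\mathbb R_+$ such that

- $\phi$ vanishes exactly on $C$ and has no other local minimizer;
- $|\phi'|<1-\delta$ on $[0,\max C]$;
- $0<\phi'\le1-\delta/2$ on $(\max C,\infty)$, with equality for large arguments.

On each bounded gap of $C$ one can use a single-peaked bump that is flat at both ends. The $j$th bump is scaled so that its derivatives up to order $j$ are smaller than $2^{-j}(1-\delta)$ in absolute value.

Let $f(x)=(x-\phi(x))/\delta$. Then Assumptions 2.2 and 2.4 hold, $f(x)>x$ on $(0,\max C]$, and $\gamma=-\phi$. In the left-justified case let $r\equiv0$. Otherwise let $r(0)=0$, and in each configuration let $r(s_i)$ be the midpoint of $s_{a_i}$ and the next lower point of $C$. Extend $r$ linearly across the gaps of $C$ and as a constant above $\max C$. Then Assumption 2.3 holds.

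By Lemmas 3.1(ii) and 3.2, $S=C$. By (3.2) and (3.3), the transitions within each configuration are the prescribed ones. No transition leads from a lower configuration to a higher one. This proves (i), and (ii) follows from Proposition 3.1. $\square$

**Corollary 3.1.** *For every $\delta$, $\mathcal E$ is the set of suprema of nonempty subsets of $\mathcal R$, and $\mathcal E_0$ is the set of suprema of nonempty subsets of $\mathcal R_0$.*

*Proof.* By (3.2), $\gamma$ is constant on each irreducible component of $A_X$. If $r\equiv0$, all downward moves within the component are feasible, so by (3.2) again it is left-justified. Now apply Lemma 3.3(ii) and Propositions 3.1 and 3.2. $\square$

### 3.5 Pivots

Let $A$ be a nonnegative $n\times n$ matrix. Let $D_k$ be the $k$th leading principal minor of $\beta I-A$, with $D_0=1$. We call the ratios $D_k/D_{k-1}$ the *pivots* of $A$ at $\beta$; they are the pivots of Gaussian elimination on $\beta I-A$. By the Hawkins–Simon (1949) condition,

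$$\rho(A)<\beta\iff\text{all pivots of }A\text{ at }\beta\text{ are positive}.\tag{3.4}$$

We write $u$ for the last pivot and $\dot u$ for its derivative with respect to $\beta$, the matrix being held fixed.

**Lemma 3.4.** *(i) On $(\rho(A),\infty)$, $u$ is increasing and concave in $\beta$. (ii) If a sequence of nonnegative matrices has spectral radii below $\beta$, and $\dot u(\beta)$ is unbounded along the sequence, then the supremum of the spectral radii is $\beta$.*

*Proof.* Write $A=\begin{pmatrix}B&p\\q&\alpha\end{pmatrix}$ with $\alpha$ a scalar. For $s>\rho(A)$,

$$u(s)=s-\alpha-\sum_{j\ge0}(qB^jp)\,s^{-j-1}.$$

This gives (i), and $0<u(s)\le s$. If all the spectral radii in (ii) were below some $s<\beta$, concavity would give $\dot u(\beta)\le[u(\beta)-u(s)]/(\beta-s)\le\beta/(\beta-s)$ along the sequence. $\square$

## 4 Reversible Investment

For a graph $\Gamma$, let $\rho(\Gamma)$ be the spectral radius of its adjacency matrix. Let $\mathcal G$ be the set of numbers $\rho(\Gamma)^2$, where $\Gamma$ is a finite connected simple graph with at least one edge. For $k\ge1$, let $\eta_k$ be the positive root of $\eta^{k+1}=1+\eta+\cdots+\eta^{k-1}$.

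**Proposition 4.1.** *For every $\delta$, $\mathcal E_0$ is the closure of $\mathcal G$ in $[1,\infty]$. In particular:*

*(i) $\mathcal E_0\cap[1,4)=\{4\cos^2(\pi/n)\mid n\ge3\}$.*

*(ii) $\mathcal E_0\cap[1,2+\sqrt5)$ is countable. Its accumulation points below $2+\sqrt5$ are the numbers $2+\eta_k+1/\eta_k$, $k\ge1$.*

*(iii) $[2+\sqrt5,\infty]\subset\mathcal E_0$.*

The values in (i) have a simple source. Suppose there are $n$ equally profitable positive steady states, and the output at each suffices to reach the next one but not the one after it. The planner can then climb one step at a time and drop any number of steps. In this case $e^h=4\cos^2(\pi/(n+2))$. Part (i) says that no other arrangement, however irregular, yields a new value below 4.

### 4.1 Proof of Proposition 4.1

A *caterpillar* is a tree consisting of a path, its *spine*, with leaves attached. Let $T(a,b,c)$ be the tree formed by three paths of $a$, $b$, and $c$ edges with a common endpoint. We use the following known results; see Wang et al. (2020) for a survey.

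- **(G1)** $\mathcal G\cap[1,4)=\{4\cos^2(\pi/n)\mid n\ge3\}$, and these values are attained by path graphs (Smith, 1970).
- **(G2)** A connected graph with $4<\rho(\Gamma)^2<2+\sqrt5$ is a caterpillar, a tree $T(2,2,c)$, or $T(2,3,3)$ (Cvetković et al., 1982; Brouwer and Neumaier, 1989).
- **(G3)** The accumulation points of $\mathcal G$ below $2+\sqrt5$ are the numbers $2+\eta_k+1/\eta_k$. The $k$th is the increasing limit of $\rho(T(1,k,c))^2$ as $c\uparrow\infty$ (Hoffman, 1972).
- **(G4)** Every real number at least $2+\sqrt5$ is the limit of $\rho(\Gamma_k)^2$ for some caterpillars $\Gamma_1\subset\Gamma_2\subset\cdots$ (Shearer, 1989).

Let $A$ be a left-justified $n\times n$ staircase matrix. Let $Z_k(z)$ be the $k$th leading principal minor of $I-zA$, with $Z_0=1$. Call a possibly empty set $\{i_1<\cdots<i_m\}$ a *chain* if $b_{i_l}<i_{l+1}$ for all $l<m$.

**Lemma 4.1.** *$Z_k(z)=\sum_J(-z)^{|J|}$, where $J$ ranges over the chains in $\{1,\dots,k\}$.*

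*Proof.* Expand $Z_k$ in the principal minors of $A$. A principal submatrix is again left-justified. If its rows are distinct, its $l$th row has exactly $l$ ones. In this case its index set is a chain and its determinant is one. Otherwise its index set is not a chain and its determinant is zero. $\square$

The next lemma uses a version of the path tree of Godsil (1981). See Leake and Ryder (2019) for a related construction for independence polynomials.

**Lemma 4.2.** $\mathcal R_0\subset\mathcal G$.

*Proof.* We may assume that $A$ is irreducible. Let $d_k$ be the number of indices $i$ with $b_i<k$. Then $d_k$ is nondecreasing, $d_0=0$, and $d_k<k$ for $k\ge1$. Sorting chains by whether they contain $k$ gives $Z_k=Z_{k-1}-zZ_{d_k}$.

Call $(i,k)$ *admissible* if $d_k\le i\le k$, and let $G_{i,k}=Z_i/Z_k$. Summing the recursion from $i+1$ to $k$ and dividing by $Z_i$ yields

$$G_{i,k}=\Big(1-z\sum_{j=i+1}^kG_{d_j,i}\Big)^{-1}.\tag{4.1}$$

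Each $(d_j,i)$ here is admissible, since $d_i\le d_j\le d_k\le i$.

Define rooted trees $\Gamma_{i,k}$ for admissible pairs by induction on $k$. If $i=k$, the tree is a single vertex. Otherwise join a new root to the roots of disjoint copies of $\Gamma_{d_j,i}$, $j=i+1,\dots,k$.

Consider the power series whose $m$th coefficient counts the closed walks of length $2m$ from the root of $\Gamma_{i,k}$. Splitting a walk at its returns to the root shows that these series satisfy (4.1). By induction they equal $G_{i,k}$. Hence $G_{n-1,n}$ has radius of convergence $\rho(\Gamma_{n-1,n})^{-2}$.

By Cramer's rule, $G_{n-1,n}$ is also the $(n,n)$ entry of $(I-zA)^{-1}$, whose radius of convergence is $1/\rho(A)$. Thus $\rho(A)=\rho(\Gamma_{n-1,n})^2$. $\square$

**Lemma 4.3.** *If $\Gamma$ is a caterpillar with at least one edge or a tree $T(a,a,c)$, then $\rho(\Gamma)^2\in\mathcal R_0$.*

*Proof.* The Perron vector of $T(a,a,c)$ is the same on the two equal branches. Hence this tree has the same spectral radius as a path in which one edge has weight $\sqrt2$. Regard that path as a spine, and that edge as two parallel edges.

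In either case, number the spine vertices consecutively. Label each edge by the set of spine vertices it touches, which is of the form $\{j\}$ or $\{j,j+1\}$. List the edges so that both ends of their labels are nondecreasing. Let $b_i$ be the last edge in the list that shares a vertex with edge $i$. This defines a left-justified staircase matrix $A$ whose chains are exactly the matchings, that is, the sets of pairwise disjoint edges.

The characteristic polynomial of a weighted tree on $m$ vertices is $\sum_J(-1)^{|J|}\tau^{m-2|J|}\prod_{i\in J}w_i^2$, where $J$ ranges over matchings and the $w_i$ are the weights. By Lemma 4.1 this equals $\tau^m\det(I-\tau^{-2}A)$. Comparing largest roots gives $\rho(\Gamma)^2=\rho(A)$. $\square$

We can now prove the proposition. Corollary 3.1 and Lemma 4.2 show that $\mathcal E_0$ lies in the closure of $\mathcal G$. Matrices of ones show that $\mathcal R_0$ contains every positive integer, so $4\in\mathcal R_0$ and $\infty\in\mathcal E_0$. By (G1), (G2), and Lemma 4.3, $\mathcal G\cap[1,2+\sqrt5)\subset\mathcal R_0$. Corollary 3.1 then puts the points in (G3) into $\mathcal E_0$. By (G4) and Lemma 4.3, it does the same for all of $[2+\sqrt5,\infty)$. This exhausts the closure of $\mathcal G$, and (i)–(iii) follow.

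## 5 Irreversible Investment

Let $\psi\approx1.3247$ be the real root of $\psi^3=\psi+1$, known as the plastic number. Note that $\psi^4=1+\psi+1/\psi$. The first result of this section shows that the continuum of values now starts much earlier.

**Proposition 5.1.** *For every $\delta$, $[\psi^4,\infty]\subset\mathcal E$.*

The second shows that this threshold is exact. For $k\ge1$, define $\theta_k\ge1$ and $\beta_k$ by

$$\theta_k^{-3}+\theta_k^{-5}+\cdots+\theta_k^{-(2k+1)}=1,\qquad\beta_k=1+\theta_k+1/\theta_k.\tag{5.1}$$

Then $3=\beta_1<\beta_2<\cdots$. Summing the geometric series shows that $\theta_k\uparrow\psi$, so $\beta_k\uparrow\psi^4$.

**Proposition 5.2.** *For every $\delta$, the following hold.*

*(i) $\mathcal E\cap[1,\psi^4)$ is the countable set $(\mathcal R\cap[1,\psi^4))\cup\{\beta_1,\beta_2,\dots\}$. Its accumulation points below $\psi^4$ are exactly $\beta_1,\beta_2,\dots$.*

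*(ii) $\mathcal E\cap[1,3)$ consists of the numbers $1+2\cos(\pi/n)$, $n\ge2$, and three more, approximately $2.926$, $2.940$, and $2.976$. These three equal $1+\mu$, where $\mu$ is the largest real root of, respectively,*

$$\mu^4-4\mu^2-\mu+3,\qquad\mu^4-3\mu^2-2\mu+1,\qquad\mu^6-5\mu^4-\mu^3+6\mu^2+\mu-1.\tag{5.2}$$

We do not list the isolated values between 3 and $\psi^4$ in closed form.

Comparison with Proposition 4.1 shows that entropy can reveal irreversibility. For example, $e^h=1+\sqrt2$ is impossible with reversible investment, as are all but countably many values in $[\psi^4,2+\sqrt5)$.

The two thresholds are already visible among technologies with finitely many steady states. By Propositions 3.1 and 3.2(i), such technologies produce exactly the values in $\mathcal R$, or $\mathcal R_0$ in the reversible case. By Corollary 3.1, these values are dense above the respective thresholds, whereas they are nowhere dense below them.

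### 5.1 Four Ways to Extend a Matrix

Throughout the rest of this section, $\beta\ge3$ and

$$\mu=\beta-1=\theta+1/\theta\ \text{ with }\theta\ge1,\qquad\nu=\beta-2.$$

To *attach* a staircase matrix $B$ to a staircase matrix $A$ is to place them along the diagonal so that the last index of $A$ is the first index of $B$. The shared diagonal entry remains one, and the result is a staircase matrix. If $\rho(A)<\beta$ and $A$ has last pivot $u$, the subsequent pivots are computed from $\beta I-B$ with its first diagonal entry replaced by $u$. In particular, they do not change if $B$ is transposed.

We use four extensions, each of which preserves the staircase property.

1. Attach the $2\times2$ matrix of ones.
2. Do the same, and then replace the new last row by a copy of the row above it.
3. Attach the $3\times3$ matrix of ones.
4. Attach the matrix with rows $(1,1,0,0)$, $(1,1,1,1)$, $(1,1,1,1)$, $(0,1,1,1)$.

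**Lemma 5.1.** *Suppose $\rho(A)<\beta$ and $A$ has last pivot $u$. For Extension 3 assume $\mu u>1$, and for Extension 4 assume $\nu u>1$. Then after Extension $i$, all pivots before the last are positive, and the last is $W_i(u)$, where*

$$W_1(u)=\mu-\frac1u,\qquad W_2(u)=\beta-\frac\beta u,$$

$$W_3(u)=\frac{\beta(\nu u-2)}{\mu u-1}=\mu-\frac1\mu-\frac{(1+1/\mu)^2}{u-1/\mu},\qquad W_4(u)=\mu-\frac2\nu\Big(1+\frac1{\nu u-1}\Big).$$

*Proof.* For Extensions 1, 3, and 4, the leading minors of the modified block begin with $u$ and $\mu u-1$. For Extension 3, the next is $\beta(\nu u-2)$. For Extension 4, the next two are $\beta(\nu u-1)$ and $\beta[(\mu\nu-2)u-\mu]$.

For Extension 2, let $n$ be the new size. In the determinant $D_n$, subtract row $n-1$ from row $n$, and then add column $n$ to column $n-1$. This gives $D_n=\beta(D_{n-1}-D_{n-2})$. $\square$

Each $W_i$ is increasing in $u$, and under Extension $i$, $\dot u$ is replaced by

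$$\partial W_i/\partial\beta+W_i'(u)\,\dot u.\tag{5.3}$$

The formulas show that $\partial W_i/\partial\beta\ge1$ for $i=1,3,4$, and that $\partial W_2/\partial\beta>0$ if $u>1$.

Define

$$Q_1(u)=u(\mu-u)-1,\qquad Q_2(u)=u^2-\beta u+\beta,\qquad Q_3(u)=u^2-\mu u+2+2/\mu.$$

For any map $W(u)=\alpha-\kappa/(u-p)$, the quadratic $Q(u)=(u-p)(u-W(u))$ satisfies $Q(W(u))=W'(u)Q(u)$. For $W_1,W_2,W_3$ this quadratic is $-Q_1,Q_2,Q_3$. Hence if a run of consecutive applications of $W_i$, $i\le3$, takes $u$ to $y$, and $Q_i(u)\ne0$, then

$$\text{the product of the derivatives }W_i'\text{ along the run is }Q_i(y)/Q_i(u).\tag{5.4}$$

Finally, the fixed points of $W_1$ are $1/\theta$ and $\theta$, and $Q_1>0$ strictly between them. Iterates of $W_1$ from $u>1/\theta$ converge monotonically to $\theta$. Iterates from $u\in(0,1/\theta)$ eventually become nonpositive.

### 5.2 Proof of Proposition 5.1

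Like Shearer (1989), we grow a matrix step by step while keeping its spectral radius below the target $\beta$. The steps are chosen so that $\dot u$ is unbounded.

**Lemma 5.2.** *If $\psi^4<\beta<4$, then $\beta\in\mathcal E$.*

*Proof.* Let $w=\beta/(1+\theta)$. Then $W_2(w)=1/\theta$ and $1<w<\theta$, where the last inequality is equivalent to $\theta^3>\theta+1$.

Start from the $1\times1$ matrix $(1)$. Apply Extension 2 whenever $u>w$, and Extension 1 whenever $u\le w$. All pivots then exceed $1/\theta$, so all spectral radii are below $\beta$.

Every run of Extension 2 ends, because $W_2(u)=u-Q_2(u)/u$ and $\min Q_2>0$ for $\beta<4$. Every run of Extension 1 ends because $w<\theta$. It ends in $J=(w,W_1(w)]$, whose closure lies in $(1/\theta,\theta)$.

Consider one round: a run of Extension 2 from $u\in J$ to $y\le w$, followed by a run of Extension 1 from $y$ to $u_+\in J$. We claim that

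$$y\le\mu-w=\theta^2/(1+\theta).\tag{5.5}$$

If $\beta\le\theta^2$, this follows from $y\le w$. Suppose $\beta>\theta^2$, and let $\tau=\sqrt\beta$. Since $\beta/\theta^4$ is decreasing in $\theta$ and equals one at $\psi$, we have $\theta<\tau<\theta^2$. Using $\mu w-1=(\theta^2+\tau^2/\theta)/(1+\theta)>0$, we obtain

$$\mu w-1-\tau=\frac{(\theta-\tau)(\theta^2-\tau)}{\theta(1+\theta)}<0.$$

Therefore

$$y\le W_2(W_1(w))=\mu-w+\frac{(\mu w-1)^2-\beta}{\mu(\mu w-1)}<\mu-w.$$

This proves (5.5).

Since $u\le W_1(w)$, we have $\mu-u\ge1/w$. Together with (5.5), this gives $(\mu-y)(\mu-u)\ge1$. Because $Q_1(u)+Q_2(u)=\mu-u$,

$$Q_2(y)Q_1(u)-Q_2(u)Q_1(y)=(u-y)\,[(\mu-y)(\mu-u)-1]\ge0.$$

It follows from (5.3) and (5.4) that

$$\dot u_+\ \ge\ 1+\frac{Q_1(u_+)}{Q_1(y)}\,\frac{Q_2(y)}{Q_2(u)}\,\dot u\ \ge\ 1+\frac{Q_1(u_+)}{Q_1(u)}\,\dot u.$$

Thus $\dot u/Q_1(u)$ rises by at least $1/\max Q_1$ in every round. Since $Q_1$ is bounded away from zero on $J$, $\dot u$ is unbounded. Lemma 3.4(ii) and Corollary 3.1 complete the proof. $\square$

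**Lemma 5.3.** *If $4\le\beta<2+\sqrt5$, then $\beta\in\mathcal E$.*

*Proof.* Now let $w=12/(5\nu)$ and $J=(1/\theta,\mu-w]$. We have $1<w\le6/5<\mu/2$ and $1/\theta<1/2$. For each $u\in J$ we specify a move that keeps all pivots positive, ends in $J$, and has derivative at least one with respect to $u$.

(a) If $u\le1/w$, apply Extension 1. Then $W_1(u)\in J$ and $W_1'(u)=1/u^2>1$.

(b) If $1/w<u\le w$, apply Extension 4. Since $\nu/w=5\nu^2/12\ge5/3$, we have $2/3<\nu u-1\le7/5$. Hence

$$\frac12<W_4(u)\le\mu-\frac{24}{7\nu}<\mu-w,\qquad W_4'(u)=\frac2{(\nu u-1)^2}\ge\frac{50}{49}.$$

(c) If $u>w$, apply Extension 3 until the last pivot $y$ is at most $w$. The discriminant of $Q_3$ is $(\mu+2)(\mu^2-2\mu-4)/\mu$, which is negative because $\mu<1+\sqrt5$. Since $W_3(u)=u-Q_3(u)/(u-1/\mu)$, the run ends. Moreover,

$$y>W_3(w)=\frac{2\beta}{7+5w}\ge\frac8{13},$$

so $y\in J$. As $y\le w<u\le\mu-w$, the point $y$ is at least as far as $u$ from the minimizer $\mu/2$ of $Q_3$. By (5.4), the derivative of the run is at least one.

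Start from the matrix $(1)$, for which $u=\mu$. A run of Extension 3 leads into $J$, as in (c). From then on, each move raises $\dot u$ by at least one, by (5.3). Apply Lemma 3.4(ii) and Corollary 3.1. $\square$

To treat the endpoint $\psi^4$, we need one more family of matrices. Call an $(i,j)$ entry equal to one with $|i-j|=2$ a *skip*. Call the three indices from $i$ to $j$ its *span*. Let $M_{i,j}$ have ones on the three central diagonals and a single skip, with $i\ge0$ indices before the span and $j\ge0$ after it. The direction of the skip is immaterial, since changing it transposes the matrix.

Let $P_n$ be the characteristic polynomial, evaluated at $\beta$, of the $n\times n$ tridiagonal matrix of ones. Then $P_0=1$, $P_1=\mu$, and $P_{n+1}=\mu P_n-P_{n-1}$. Hence $P_n=\theta^n+\theta^{n-2}+\cdots+\theta^{-n}$. The skip lies on just one simple cycle, which runs through its span, so

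$$\det(\beta I-M_{i,j})=P_{i+j+3}-P_iP_j.\tag{5.6}$$

**Lemma 5.4.** *(i) For $\beta\ge3$, $\rho(M_{i,j})<\beta$ iff $P_iP_j<P_{i+j+3}$. (ii) As $j\uparrow\infty$, $\rho(M_{i,j})$ strictly increases to $\beta_{i+1}$.*

*Proof.* The leading minors of $\beta I-M_{i,j}$ are $P_1,\dots,P_{i+2}$ and $P_{i+l+3}-P_iP_l$ for $l=0,\dots,j$. Since $P_{l+1}/P_l$ strictly decreases to $\theta$, the ratio $P_iP_l/P_{i+l+3}$ strictly increases in $l$ to

$$P_i\theta^{-i-3}=\theta^{-3}+\theta^{-5}+\cdots+\theta^{-(2i+3)}.$$

Part (i) now follows from (3.4). By (5.1), it also follows that $\rho(M_{i,j})<\beta$ for all $j$ iff $\beta\ge\beta_{i+1}$. The limit of $\rho(M_{i,j})$ is at least 3, because the $n\times n$ tridiagonal matrix of ones has spectral radius $1+2\cos(\pi/(n+1))$. This gives (ii). $\square$

By Lemma 5.4(ii), $\psi^4=\sup_{i,j}\rho(M_{i,j})\in\mathcal E$. Together with Lemmas 5.2 and 5.3 and Proposition 4.1(iii), this proves Proposition 5.1.

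### 5.3 Proof of Proposition 5.2

In a staircase matrix, a one at $(i,j)$ with $|i-j|\ge3$ forces a skip in the same direction on every three consecutive indices between $i$ and $j$. Hence an irreducible staircase matrix with fewer than two skips is either tridiagonal or some $M_{i,j}$.

Let $U$ be the $4\times4$ matrix whose ones are the three central diagonals and the skips $(3,1)$ and $(4,2)$.

**Lemma 5.5.** *Let $A$ be an irreducible staircase matrix with at least two skips. (i) Repeated use of Extension 1 eventually raises its spectral radius to at least $\psi^4$. (ii) $\rho(A)<3$ iff $A$ is $U$ or its transpose.*

*Proof.* Select two skips. Remove all other ones off the three central diagonals, and delete the indices before the first span. What remains is a matrix $B$, running from the start of the first span to the end of the second, followed by zero or more applications of Extension 1. There are four cases.

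- (a) The spans coincide. Then $B$ is the $3\times3$ matrix of ones.
- (b) The spans share two indices and the directions differ. Then $\det(\beta I-B)=\mu^4-3\mu^2-2\mu$.
- (c) The spans share two indices and the directions agree. Then $B$ is $U$ or its transpose, and $\det(\beta I-B)=\mu^4-3\mu^2-2\mu+1$.
- (d) The spans share at most one index. Then the pivots after the third are obtained by applying $W_1$ one or more times and then $W_2$ once.

In cases (b)–(d), $D_2=\mu^2-1$ and $D_3=\mu^3-2\mu-1$.

For (i), let $\beta=\psi^4$, so that $\theta=\psi$. In cases (a), (b), and (c), the last pivot of $B$ is below $0.23$, $0.42$, and $0.68$, respectively, whereas $1/\psi>0.75$. In case (d), the third pivot is $1.15\ldots$, which lies in $(1/\psi,\psi)$. Since $W_1$ preserves this interval, the last pivot is below $W_2(\psi)=\psi^4-\psi^3=1/\psi$. In every case, therefore, a nonpositive pivot appears after enough applications of Extension 1. Now use (3.4).

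For (ii), let $\beta=3$. The last pivot of $B$ is zero in cases (a) and (b). It is also zero in case (d), since the third pivot is $1$, $W_1(1)=1$, and $W_2(1)=0$. In case (c), the pivots are $2,3/2,1,1/3$. In particular, $\rho(U)<3$.

Suppose $\rho(A)<3$. Then every pair of skips falls under (c). Since $W_1(1/3)<0$, no index follows the two spans, and by reversing the order, none precedes them. So $A$ is $4\times4$ with exactly two skips. Up to transposition it is $U$, possibly with the entry $(4,1)$ added. Adding that entry gives the pivots $2,3/2,1,0$, which is impossible. $\square$

**Lemma 5.6.** *Every accumulation point of $\mathcal R$ below $\psi^4$ is one of the $\beta_k$.*

*Proof.* Let $A^m$ be irreducible staircase matrices with distinct spectral radii converging to $\alpha<\psi^4$. Their sizes tend to infinity. By Lemma 5.4(ii), there is $L$ with $\rho(M_{L,L})>\alpha$. Hence for large $m$, every span in $A^m$ has fewer than $L$ indices before it or fewer than $L$ after it.

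Since longer jumps force skips along their whole length, we may pass to a subsequence in which $A^m$ consists of a fixed block $B$, a tridiagonal stretch of growing length, and a fixed block $B'$.

Let $\sigma$ be the limit of the spectral radii obtained by applying Extension 1 repeatedly to $B$. Define $\sigma'$ in the same way from $B'$ with its indices reversed. Then $\sigma,\sigma'\le\alpha<\psi^4$. By Lemma 5.5(i), each block has at most one skip. By Lemma 5.4(ii), $\sigma$ and $\sigma'$ are among the $\beta_k$; a block without skips gives $\beta_1=3$.

It remains to show that $\alpha\le\beta$ for every $\beta>\max\{\sigma,\sigma'\}$. At any such $\beta$, the last pivot $u$ of $B$ stays positive under iteration of $W_1$, so $u\ge1/\theta$. This also holds at slightly smaller values of $\beta$. Since $u$ increases with $\beta$ while $1/\theta$ strictly decreases, in fact $u>1/\theta$. Thus the iterates converge to $\theta$. The same is true for $B'$.

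Now perform Gaussian elimination on $\beta I-A^m$ from both ends toward a middle index. All pivots before the last are positive. As $m\uparrow\infty$, the last converges to $\mu-2/\theta=\theta-1/\theta>0$. Since (3.4) holds for any ordering of the indices, $\rho(A^m)<\beta$ for large $m$. $\square$

Part (i) of Proposition 5.2 follows from Lemmas 5.4(ii) and 5.6 and Corollary 3.1. For part (ii), it now suffices to list the irreducible staircase matrices with spectral radius below 3.

Those without skips give $1+2\cos(\pi/n)$, $n\ge2$. Those with at least two skips give the second polynomial in (5.2), by Lemma 5.5(ii).

At $\beta=3$ we have $P_n=n+1$. By Lemma 5.4(i), $\rho(M_{i,j})<3$ iff $(i+1)(j+1)<i+j+4$, that is, iff $ij\le2$. If $ij=0$, let $n=i+j+3$ and substitute $\mu=2\cos\omega$ in the polynomial identity (5.6):

$$P_n-P_{n-3}=\frac{2\cos((2n-1)\omega/2)\,\sin(3\omega/2)}{\sin\omega}.$$

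The spectral radius is thus $1+2\cos(\pi/(2n-1))$, which is already on the list. Finally, (5.6) gives $\mu$ times the first polynomial in (5.2) if $ij=1$, and the third polynomial if $ij=2$. This completes the proof.

## 6 Discount Factors and Other Monotone Models

So far we have fixed the discount factor and varied the technology. The next result does the opposite.

**Proposition 6.1.** *Fix a technology. (i) $h>0$ iff there are two distinct steady states, each feasible from the other. (ii) This is the case for at most countably many $\delta\in(0,1)$.*

*Proof.* If $h>0$, then by Proposition 3.1 some $A_X$ has an irreducible component with at least two indices. Two adjacent ones are feasible from each other.

Conversely, let $x<y$ be steady states that are feasible from each other. Then $x>0$, since $F(0)=\{0\}$. By Lemma 3.2, $\gamma(x)=\gamma(y)$. Hence $x\to y\to x$ by (3.2), as in KR (Proposition 3.2), and $h\ge\ln2$.

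For (ii), Lemma 3.2 shows that such $x$ and $y$ both maximize $\gamma$ on the interval $F(x)\cup F(y)$, which contains $[x,y]$ in its interior. They therefore both maximize $\gamma$ on some compact interval $Y$ with rational endpoints. The convex function $\delta'\mapsto\max_{z\in Y}[\delta'f(z)-z]$ then has the two distinct subgradients $f(x)$ and $f(y)$ at $\delta$. A convex function has at most countably many kinks, and there are countably many such $Y$. $\square$

Our last result shows that the restrictions in Proposition 5.2 come from the lattice property alone.

**Proposition 6.2.** *Let $K$ be any nonempty-valued correspondence from a compact interval into itself that satisfies (3.1), and define $h$ by (2.2). Then $e^h\in\mathcal E$.*

*Proof.* Lemma 3.3 and Proposition 3.1 use only (3.1). If $S$ is empty, the latter proof applies with $\beta=1$. Thus $e^h$ is the supremum of a nonempty subset of $\mathcal R$, and Corollary 3.1 applies. $\square$

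By Topkis (1978), property (3.1) holds for the policy correspondence of a discounted dynamic program with one state variable whenever the feasible pairs of states form a sublattice and the return function is supermodular. Hence no such program on a compact interval has a value of entropy that cannot already be produced, at any given discount factor, by one-sector growth with linear utility and irreversible investment.
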